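# Determinantal Formulas for the Matrix Fisher and Matrix Bingham Normalization Constants: Theory and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalization constants of the matrix Fisher and matrix Bingham distributions are hypergeometric functions of a real matrix argument. They are commonly regarded as intractable, which is a principal motivation for kernel Stein estimators on Stiefel and Grassmann manifolds. We show that they have closed forms in every dimension and rank. We first prove a matrix version of the Cayley–Orr product theorem: a product of two real hypergeometric functions of matrix argument is the average of a single complex one over a random rank-one perturbation. It follows that the squared matrix Fisher constant is a determinant of one-dimensional Bessel integrals, and that the matrix Bingham constant is an alternating product of determinants of elementary one-dimensional integrals. We then give a deterministic algorithm that computes $k$ bits of the logarithm of either constant in time polynomial in $k$, the dimension and the bit length of the parameter. Consequently, KL-divergences and maximum likelihood estimators in these families are computable in polynomial time. The formulas also give the law of the largest eigenvalue of a real Wishart matrix with arbitrary covariance.

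## 1 Introduction

Frames, rotations and subspaces are modeled as points of three manifolds: the Stiefel manifold $\mathcal V_r(N)=\{X\in\mathbb R^{N\times r}:X^\top X=I\}$, the group $\mathrm{SO}(N)$, and the Grassmann manifold $\mathcal G_r(N)$ of rank-$r$ orthogonal projections. On each such manifold $M$, with invariant probability measure $dX$, the basic model is the matrix Fisher family

$$p_\Theta(X)=\frac{e^{\operatorname{tr}(\Theta^\top X)}}{Z_M(\Theta)},\qquad Z_M(\Theta)=\int_M e^{\operatorname{tr}(\Theta^\top X)}\,dX .$$

The matrix Bingham density on $\mathcal V_r(N)$ is proportional to $e^{\operatorname{tr}(X^\top AX)}$, and its constant is $Z_{\mathcal G_r(N)}(A)$.

Likelihoods, Bayes factors and KL-divergences all require $Z_M$. Qu and Vemuri [19] develop a kernel Stein discrepancy on manifolds in order to estimate parameters accurately without it. Their experiments compare the resulting estimator with an approximation of the maximum likelihood estimator (MLE). Here we address the underlying difficulty and compute the constant itself.

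### 1.1 Context

#### 1.1.1 Complex matrix argument

For Hermitian matrices, hypergeometric functions of matrix argument are ratios of determinants, by work of Khatri and of Gross and Richards [6]. Leake and Vishnoi [15] used the related Harish-Chandra–Itzykson–Zuber (HCIZ) formula to compute maximum entropy distributions on complex Grassmann manifolds in polynomial time. These formulas rest on the fact that Schur polynomials are determinants. The real theory uses zonal polynomials, for which no such expression is known.

#### 1.1.2 Existing methods for real matrix argument

Koev and Edelman [12] sum the zonal series over all partitions up to a truncation degree. The number of terms is superpolynomial when the degree and the matrix size grow together. The holonomic gradient method [9] integrates a differential system of rank $2^m$ for an $m\times m$ argument. Saddlepoint approximations [13] are fast, but their accuracy cannot be prescribed. One-dimensional integral representations are available for spheres and for $\mathrm{SO}(3)$ [14, 21].

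The closest structural results are Pfaffian. When $2a$ is a positive integer, ${}_1F_1(a;c;\cdot)$ and ${}_2F_1(a,b;c;\cdot)$ have $2a$-fold integral representations [11, 18], which de Bruijn's identity turns into Pfaffians of double integrals. The matrix Fisher constant on $\mathcal V_r(N)$ is the limit $a\to\infty$, in which the order of the Pfaffian is unbounded. Bonzom, Chapuy and Dołęga [2] obtained a Pfaffian for the integral over $\mathrm O(N)$ when the singular values have even multiplicities. We know of no earlier determinantal formula for general singular values, and of no earlier algorithm with the guarantee of Thm. 5.1.

### 1.2 Our work and contributions

Proofs of the new results are collected in Appendix A.

- *A product theorem.* In §3 we relate the real functions ${}_2F_1$, ${}_1F_1$ and ${}_0F_1$ to their complex counterparts and deduce determinantal formulas. For $1\times1$ matrices the relation is the classical theorem of Cayley and Orr [1, §10.1]. The proof uses Gunson's superposition identity [8], in the manner of Forrester and Rains [5].
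- *Closed forms.* In §4 we express the constants on $\mathcal V_r(N)$, $\mathrm O(N)$, $\mathrm{SO}(N)$ and $\mathcal G_r(N)$ through determinants of order at most $N$.
- *Likelihood inference in polynomial time.* In §5 we evaluate $\log Z_M$ deterministically with error $\varepsilon$, at a cost polynomial in $N$, $\log(1/\varepsilon)$ and the bit length of $\Theta$. Monte Carlo integration costs a power of $1/\varepsilon$ even with a perfect sampler. We need no assumption on the concentration or on spectral gaps.

## 2 Mathematical Background

We refer to [3, 10, 17] for zonal polynomials and distributions on matrix manifolds.

**Notation.** Put $\Delta(y)=\prod_{i<j}(y_i-y_j)$ and $G(n)=\prod_{p=0}^{n-1}p!$, with $G(0)=1$. The modified Bessel function is $I_\nu$. For a partition $\kappa$, let $C_\kappa$ be the zonal polynomial, $s_\kappa$ the Schur polynomial and $H_\kappa$ the product of the hook lengths. Set

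$$(a)_\kappa=\prod_i\big(a-\tfrac{i-1}2\big)_{\kappa_i},\qquad [a]_\kappa=\prod_i(a-i+1)_{\kappa_i}.$$

The real and complex hypergeometric functions of an $m\times m$ matrix are

$${}_pF_1(a_1,\dots,a_p;c;X)=\sum_\kappa\frac{\prod_l(a_l)_\kappa}{(c)_\kappa}\frac{C_\kappa(X)}{|\kappa|!},\qquad {}_p\tilde F_1(a_1,\dots,a_p;c;X)=\sum_\kappa\frac{\prod_l[a_l]_\kappa}{[c]_\kappa}\frac{s_\kappa(X)}{H_\kappa}.$$

The sums run over partitions with at most $m$ parts and depend only on the eigenvalues of $X$. They converge everywhere if $p\le1$, and for spectral radius less than $1$ if $p=2$.

We use four known theorems. The first identifies the constants [3, 10].

**Theorem 2.1.** For $F\in\mathbb R^{N\times r}$ with $r\le N$, and for symmetric $A\in\mathbb R^{N\times N}$,

$$Z_{\mathcal V_r(N)}(F)={}_0F_1\big(\tfrac N2;\tfrac14F^\top F\big),\qquad Z_{\mathcal G_r(N)}(A)={}_1F_1\big(\tfrac r2;\tfrac N2;A\big).$$

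The second represents the Gauss functions as averages over Jacobi ensembles [11].

**Theorem 2.2 (Kaneko).** Let $r\ge1$ be an integer and let $X$ have eigenvalues in $(-1,1)$. Let $1>t_1>\dots>t_r>0$ be random, with one of the densities below, whose exponents are assumed to exceed $-1$.

1. If the density is proportional to $\Delta(t)\prod_jt_j^{\,b-\frac{r+1}2}(1-t_j)^{c-b-\frac{r+1}2}$, then $\mathbb E\prod_j\det(I-t_jX)^{-1/2}={}_2F_1(\frac r2,b;c;X)$.
2. If it is proportional to $\Delta(t)^2\prod_jt_j^{\,b-r}(1-t_j)^{c-b-r}$, then $\mathbb E\prod_j\det(I-t_jX)^{-1}={}_2\tilde F_1(r,b;c;X)$.

The third gives the spectrum of a random rank-one perturbation [4, §4.2].

**Theorem 2.3 (Dixon–Anderson).** Let $\xi_1>\dots>\xi_{n+1}$, and let $w$ be Dirichlet with parameters $\sigma_1,\dots,\sigma_{n+1}>0$. The zeros $y_k\in(\xi_{k+1},\xi_k)$ of $\sum_iw_i/(y-\xi_i)$ have joint density

$$\frac{\Gamma(\sum_i\sigma_i)}{\prod_i\Gamma(\sigma_i)}\cdot\frac{\Delta(y)\prod_{k,i}|y_k-\xi_i|^{\sigma_i-1}}{\prod_{i<j}(\xi_i-\xi_j)^{\sigma_i+\sigma_j-1}} .$$

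By partial fractions, these zeros satisfy

$$\sum_i\frac{w_i}{1-x\xi_i}=\frac{\prod_k(1-xy_k)}{\prod_i(1-x\xi_i)}.\tag{1}$$

The fourth collects the complex determinants. Part 1 is in [6]. Part 2 is the HCIZ formula [16, Thm. 1.1] in the limit where one spectrum coalesces to $\pm1$.

**Theorem 2.4.** Let $Y$ be $n\times n$ with distinct eigenvalues $y_1,\dots,y_n$.

1. For $c>n-1$,
$${}_p\tilde F_1(a_1,\dots,a_p;c;Y)=\frac{\det\big[y_k^{\,n-j}\,{}_pF_1(a_1-j+1,\dots,a_p-j+1;c-j+1;y_k)\big]_{k,j=1}^n}{\Delta(y)}.$$
2. For $0\le q\le n$, put $(\varphi^q_1,\dots,\varphi^q_n)=(y^{q-1}e^y,\dots,e^y,\;y^{n-q-1}e^{-y},\dots,e^{-y})$. Then
$$e^{-\operatorname{tr}Y}{}_1\tilde F_1(q;n;2Y)=\frac{G(n)}{2^{q(n-q)}G(q)G(n-q)}\cdot\frac{\det[\varphi^q_j(y_k)]_{k,j=1}^n}{\Delta(y)}.$$

## 3 Hypergeometric Functions of Real Matrix Argument

### 3.1 The product theorem

**Definition 3.1.** Let $c>m/2$, and let $v$ have density proportional to $(1-|v|^2)^{c-m/2-1}$ on the unit ball of $\mathbb R^m$. For a real symmetric $m\times m$ matrix $X$, put

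$$Y=(I-vv^\top)X,$$

and write $\mathbb E_c$ for the expectation over $v$.

When $c=N/2$, the vector $v$ consists of $m$ coordinates of a uniform point on $\mathbb S^{N-1}$.

**Theorem 3.1 (Product theorem).** Let $a,b\in\mathbb C$ and $c>m/2$. If $X$ has operator norm less than $1$, then

$$\begin{aligned}&{}_2F_1(a,b;c;X)\;{}_2F_1\big(a+\tfrac12,b+\tfrac12;c;X\big)\\&\qquad=\det(I-X)^{c-a-b-1}\,\mathbb E_c\Big[\det(I-Y)^{a+b+\frac12-c}\,{}_2\tilde F_1(2a,2b;2c-1;Y)\Big].\end{aligned}\tag{2}$$

For every real symmetric $X$,

$${}_1F_1(a;c;X)\;{}_1F_1\big(a+\tfrac12;c;X\big)=e^{\operatorname{tr}X}\,\mathbb E_c\big[e^{-\operatorname{tr}Y}\,{}_1\tilde F_1(2a;2c-1;2Y)\big],\tag{3}$$

$${}_0F_1\big(c;\tfrac14X\big)^2=\mathbb E_c\,{}_0\tilde F_1(2c-1;Y).\tag{4}$$

The proof superposes the two real Jacobi ensembles that represent the left side of (2). Every second point of the superposition forms a complex Jacobi ensemble. A symmetry of Dirichlet averages converts the remaining points into the perturbation $Y$.

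### 3.2 Determinantal form

Each complex function above has $\Delta(y)$ in its denominator, while the eigenvalue density of $Y$ has $\Delta(y)$ in its numerator. These factors cancel, and the expectation becomes a determinant.

Let $X$ have eigenvalues $x_1>\dots>x_m>0$, and put $x_{m+1}=0$. For scalar functions $\phi_1,\dots,\phi_m$, define

$$\mathcal D_c[\phi_j](X)=\frac{\Gamma(c)\,(\det X)^{\frac{m+1}2-c}}{\pi^{m/2}\,\Gamma(c-\frac m2)}\;\det\left[\int_{x_{k+1}}^{x_k}\frac{y^{\,c+\frac m2-j-1}\,\phi_j(y)}{\sqrt{|\det(yI-X)|}}\,dy\right]_{k,j=1}^m .$$

**Theorem 3.2 (Closed form).** For such $X$, the expectations in (2), (3) and (4) equal $\mathcal D_c[\phi_j](X)$, where $\phi_j(y)$ is respectively

$$(1-y)^{a+b+\frac12-c}\,{}_2F_1(2a-j+1,2b-j+1;2c-j;y),$$

$$e^{-y}\,{}_1F_1(2a-j+1;2c-j;2y),\qquad\text{and}\qquad {}_0F_1(2c-j;y).$$

*Remark.* Thus ${}_0F_1$ is the square root of a determinant. The other two functions equal $1$ at $a=0$. When $2a$ is a positive integer, (2) and (3) therefore telescope and express each function as an alternating product of $2a$ determinants.

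## 4 Closed Form Constants on Homogeneous Spaces

The formulas below are stated for distinct eigenvalues, or for distinct positive singular values. They extend to all parameters by continuity. If $F$ has singular values $s_1>s_2>\cdots$, we write

$$\omega_F(t)=\prod_i|t^2-s_i^2|^{-1/2}.$$

### 4.1 Stiefel manifold $\mathcal V_r(N)$

**Theorem 4.1.** Let $r<N$, $F\in\mathbb R^{N\times r}$ and $s_{r+1}=0$. Then

$$Z_{\mathcal V_r(N)}(F)^2=\frac{2^r\,\Gamma(\frac N2)\prod_{j=1}^r(N-j-1)!}{\pi^{r/2}\,\Gamma(\frac{N-r}2)\,(s_1\cdots s_r)^{N-r-1}}\;\det\left[\int_{s_{k+1}}^{s_k}t^{\,r-j}I_{N-j-1}(2t)\,\omega_F(t)\,dt\right]_{k,j=1}^r .$$

### 4.2 The groups $\mathrm O(N)$ and $\mathrm{SO}(N)$

For $F\in\mathbb R^{N\times N}$, define

$$D(F)=\frac{2^{N-1}\Gamma(\frac N2)\,G(N-1)}{\pi^{N/2}}\det\left[\int_{s_{k+1}}^{s_k}t^{\,N-j}I_{N-j-1}(2t)\,\omega_F(t)\,dt\right]_{k,j=1}^{N-1},$$

$$U(F)=\frac{\det F}{N!}\;{}_0F_1\big(\tfrac N2+1;\tfrac14F^\top F\big).$$

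The last factor is given by Thm. 4.1 on $\mathcal V_N(N+2)$.

**Theorem 4.2.** For $N\ge2$,

$$Z_{\mathrm O(N)}(F)=\sqrt{D(F)+U(F)^2},\qquad Z_{\mathrm{SO}(N)}(F)=\sqrt{D(F)+U(F)^2}+U(F).$$

### 4.3 Grassmann manifold $\mathcal G_r(N)$ and the matrix Bingham family

Let $A$ be symmetric with eigenvalues $a_1>\dots>a_N$, and put $n=N-1$. For $0\le q\le n$, with $\varphi^q_j$ as in Thm. 2.4, define

$$D_q(A)=\frac{\Gamma(\frac N2)\,G(n)\,e^{\operatorname{tr}A}}{\pi^{N/2}\,2^{q(n-q)}\,G(q)\,G(n-q)}\;\det\left[\int_{a_{k+1}}^{a_k}\frac{\varphi^q_j(y)\,dy}{\sqrt{|\det(yI-A)|}}\right]_{k,j=1}^n .$$

**Theorem 4.3.** We have $Z_{\mathcal G_q(N)}(A)\,Z_{\mathcal G_{q+1}(N)}(A)=D_q(A)$. Hence

$$\log Z_{\mathcal G_r(N)}(A)=\sum_{q=0}^{r-1}(-1)^{r-1-q}\log D_q(A).$$

## 5 Maximum Likelihood Estimation

In this section $M$ is $\mathcal V_r(N)$ with $r\le N$, $\mathrm{SO}(N)$ or $\mathcal G_r(N)$. The norm $\|\cdot\|$ is the Frobenius norm. Running times count bit operations.

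### 5.1 Evaluating the likelihood

The determinants of §4 can involve large cancellations. After a suitable scaling of the rows, however, only polynomially many bits are lost.

**Theorem 5.1.** There is a deterministic algorithm which, given $M$, a rational matrix $\Theta$ and an integer $k\ge1$, computes $\log Z_M(\Theta)$ with error at most $2^{-k}$. Its running time is polynomial in $N$, $k$ and the bit length of $\Theta$. The same holds for the mean of $p_\Theta$, and for $\mathrm{KL}(p_\Theta,p_{\Theta'})$ when a second rational matrix $\Theta'$ is part of the input.

### 5.2 Maximizing the likelihood

A sample with mean $\bar X$ has average log-likelihood $\ell(\Theta)=\operatorname{tr}(\Theta^\top\bar X)-\log Z_M(\Theta)$. As for any exponential family with compact support, an MLE exists exactly when $\bar X$ lies in the relative interior of the convex hull of $M$.

**Theorem 5.2.** Let $\bar X$ be a rational point of that convex hull, at distance at least $\eta$ from its relative boundary, where $\eta>0$ is a given rational. A matrix $\hat\Theta$ with $\ell(\hat\Theta)\ge\max\ell-2^{-k}$ can be computed deterministically in time polynomial in $N$, $k$ and the bit lengths of $\bar X$ and $\eta$.

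*Remark.* These results cover the matrix Fisher and matrix Bingham families as defined in [19]. They do not cover the Riemannian Gaussian family, the two-matrix density $e^{\operatorname{tr}(BX^\top AX)}$ or the matrix Fisher–Bingham family. An analogue of Thm. 5.1 should not be expected for the last of these. Its zero-temperature limit is the unbalanced Procrustes problem, which is NP-hard [20].

## 6 Examples

We report no numerical experiments. The first two examples compare the formulas with classical identities.

**Example 6.1 (Sphere).** For $r=1$, Neumann's integral gives
$$\int_0^sI_{N-2}(2t)(s^2-t^2)^{-1/2}dt=\tfrac\pi2I_{N/2-1}(s)^2.$$
Thm. 4.1 and the duplication formula then yield the von Mises–Fisher constant $\Gamma(\frac N2)(2/s)^{N/2-1}I_{N/2-1}(s)$.

**Example 6.2 ($\mathcal V_2(3)$).** On the manifold used in the experiments of [19],

$$Z(F)^2=\frac2\pi\det\begin{pmatrix}\int_{s_2}^{s_1}tI_1(2t)\,\omega_F\,dt&\int_{s_2}^{s_1}I_0(2t)\,\omega_F\,dt\\[4pt]\int_0^{s_2}tI_1(2t)\,\omega_F\,dt&\int_0^{s_2}I_0(2t)\,\omega_F\,dt\end{pmatrix}.$$

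Letting $F\to0$ with $s_2/s_1$ fixed recovers Legendre's relation for complete elliptic integrals.

**Example 6.3 (Largest Wishart eigenvalue).** Let $W$ be an $m\times m$ real Wishart matrix with $\nu\ge m$ degrees of freedom and covariance $\Sigma$. Put $N=\nu+m+1$, and let $A$ be $-\frac x2\Sigma^{-1}$ padded with zeros to size $N$. By [17, Thm. 9.7.1] and Thm. 2.1,

$$\mathbb P(\lambda_{\max}(W)<x)=\frac{\Gamma_m(\frac{m+1}2)}{\Gamma_m(\frac N2)}\det\big(\tfrac x2\Sigma^{-1}\big)^{\nu/2}\,Z_{\mathcal G_\nu(N)}(A),$$

where $\Gamma_m$ is the multivariate gamma function. Thms. 4.3 and 5.1 therefore apply to this distribution function for every $\Sigma$.

## Appendix A Proofs of Theorems

### A.1 Proof of Theorem 3.1

We need two classical lemmas, whose short proofs we include. The first is from [8]. The second is the symmetry of Carlson's double Dirichlet averages.

**Lemma A.1.** For $z_1>\dots>z_{2n}$,

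$$\sum_{|S|=n}\Delta(z_S)\Delta(z_{S^c})=2^n\,\Delta(z_1,z_3,\dots,z_{2n-1})\,\Delta(z_2,z_4,\dots,z_{2n}).$$

*Proof.* Let $p(z)=(z^{n-1},\dots,1)$, and consider the $2n\times2n$ matrix whose $i$th row is $(p(z_i),(-1)^ip(z_i))$. In the Laplace expansion along the first $n$ columns, the term $\Delta(z_S)\Delta(z_{S^c})$ has sign

$$(-1)^{n(n+1)/2+\sum_{i\in S}i+\sum_{i\notin S}i},$$

which does not depend on $S$. So the left side is the absolute value of the determinant.

Now replace the two column blocks by their half-sum and half-difference. This divides the absolute value by $2^n$. It leaves one Vandermonde block on the even rows and one on the odd rows. ∎

**Lemma A.2.** Let $w$ and $w'$ be Dirichlet with parameters $(\sigma_i)$ and $(\rho_j)$, where $\sum_i\sigma_i=\sum_j\rho_j=c$. For positive numbers $B_{ij}$,

$$\mathbb E\prod_j\Big(\sum_iw_iB_{ij}\Big)^{-\rho_j}=\mathbb E\prod_i\Big(\sum_jB_{ij}w'_j\Big)^{-\sigma_i}.$$

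*Proof.* Write $w'_j=g_j/\sum_lg_l$ with independent $g_j\sim\mathrm{Gamma}(\rho_j)$. The sum $\sum_lg_l$ is $\mathrm{Gamma}(c)$ and is independent of $w'$. For $u_j>0$, computing $\mathbb E\exp(-\sum_jg_j(u_j-1))$ in two ways gives
$$\prod_ju_j^{-\rho_j}=\mathbb E\Big(\sum_jw'_ju_j\Big)^{-c}.$$
The analogous identity holds for $w$. Hence, with $w$ and $w'$ independent, both sides of the lemma equal $\mathbb E(\sum_{i,j}w_iB_{ij}w'_j)^{-c}$. ∎

*Proof of Theorem 3.1.* The law of $v$ is rotation invariant, so we may take $X=\operatorname{diag}(x_1,\dots,x_m)$. Put $x_{m+1}=0$, $w_i=v_i^2$ for $i\le m$, and $w_{m+1}=1-|v|^2$. Then $w$ is Dirichlet with parameters $(\frac12,\dots,\frac12,c-\frac m2)$. The matrix determinant lemma gives

$$\frac{\det(I-\xi Y)}{\det(I-\xi X)}=1+\sum_{i=1}^m\frac{\xi x_iv_i^2}{1-\xi x_i}=\sum_{i=1}^{m+1}\frac{w_i}{1-\xi x_i}.\tag{5}$$

The matrix $Y$ is similar to $(I-vv^\top)^{1/2}X(I-vv^\top)^{1/2}$. Its eigenvalues are therefore real and bounded in modulus by $\max_i|x_i|$.

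We first prove (2) when $a=r/2$ for an integer $r\ge1$, and $b$ is real with

$$\alpha:=b-a+\tfrac12>0,\qquad \beta:=c-a-b-\tfrac12>0 .$$

Note that $\alpha+\beta+r=c$. Put $\chi(t)=t^{\alpha-1}(1-t)^{\beta-1}$ and $g(t)=\det(I-tX)^{-1/2}$.

*Step 1: superposition.* By Thm. 2.2(1), each factor on the left of (2) is the expectation of the product of $g$ over a real Jacobi ensemble. The first ensemble has $r$ points and weight $(1-t)\chi(t)$. The second has $r+1$ points and weight $\chi(t)$.

Take the two ensembles independent, and merge them into $z_1>\dots>z_{2r+1}$. The left side of (2) is then $\mathbb E\prod_lg(z_l)$, and the density of $z$ is proportional to

$$\prod_l\chi(z_l)\sum_{|S|=r}\Delta(1,z_S)\,\Delta(z_{S^c}).$$

This sum is half of the sum in Lemma A.1 for the $2r+2$ points $(1,z_1,\dots,z_{2r+1})$. Write $t=(z_2,z_4,\dots,z_{2r})$ and $\tau=(z_1,z_3,\dots,z_{2r+1})$. By the lemma, their joint density is proportional to

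$$\Delta(t)\prod_j(1-t_j)\chi(t_j)\cdot\Delta(\tau)\prod_k\chi(\tau_k),\qquad 1>\tau_1>t_1>\dots>t_r>\tau_{r+1}>0 .$$

*Step 2: the laws of $t$ and $\tau$.* Given $t$, the vector $\tau$ has the law in Thm. 2.3, with nodes and parameters

$$\xi=(1,t_1,\dots,t_r,0),\qquad \rho=(\beta,1,\dots,1,\alpha).$$

By that theorem, $\int\Delta(\tau)\prod_k\chi(\tau_k)\,d\tau$ is a constant multiple of $\Delta(t)\prod_jt_j^\alpha(1-t_j)^\beta$. So the density of $t$ is proportional to

$$\Delta(t)^2\prod_jt_j^{2\alpha-1}(1-t_j)^{2\beta}=\Delta(t)^2\prod_jt_j^{2b-r}(1-t_j)^{(2c-1)-2b-r}.\tag{6}$$

This is the ensemble of Thm. 2.2(2), with $(b,c)$ replaced by $(2b,2c-1)$.

*Step 3: exchanging the Dirichlet averages.* Fix $t$. The parameters $\rho$ sum to $c$, as do those of $w$. Apply Lemma A.2 with $B_{ij}=1/(1-x_i\xi_j)$. By (1),

$$\sum_jB_{ij}w'_j=\frac{\prod_k(1-x_i\tau_k)}{(1-x_i)\prod_j(1-x_it_j)} .$$

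The right side of the lemma is therefore

$$\det(I-X)^{1/2}\prod_jg(t_j)^{-1}\;\mathbb E\Big[\prod_kg(\tau_k)\,\Big|\,t\Big].$$

By (5), its left side is

$$\det(I-X)^\beta\prod_jg(t_j)^{-2}\;\mathbb E_c\Big[\det(I-Y)^{-\beta}\prod_j\det(I-t_jY)^{-1}\Big].$$

Equating the two expressions gives

$$\mathbb E\Big[\prod_lg(z_l)\,\Big|\,t\Big]=\det(I-X)^{\beta-\frac12}\;\mathbb E_c\Big[\det(I-Y)^{-\beta}\prod_j\det(I-t_jY)^{-1}\Big].$$

Averaging over $t$, and using (6) and Thm. 2.2(2), proves (2) for these parameters.

*Step 4: general parameters.* Both sides of (2) are holomorphic in $(x_1,\dots,x_m)$ on the unit polydisc. The moments of $w$ are rational in $c$. Hence every Taylor coefficient of either side is a polynomial in $(a,b)$ with coefficients rational in $c$, and it has no pole for $c>m/2$.

For each $a=r/2$, the coefficients of the two sides agree on a nonempty open set of pairs $(b,c)$, and hence for all $(b,c)$. There are infinitely many such $a$, so the coefficients agree identically.

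*Step 5: confluence.* Replace $X$ by $X/b$ in (2) and let $b\to\infty$ in each Taylor coefficient. This gives (3). Replace $X$ by $X/(4a)$ in (3) and let $a\to\infty$. This gives (4). Both sides of (3) and (4) are entire, so equality of the coefficients suffices. ∎

### A.2 Proofs of Theorems 3.2 and 4.1

By (1), (5) and Thm. 2.3, the eigenvalues $y_k\in(x_{k+1},x_k)$ of $Y$ have density

$$\frac{\Gamma(c)\,(\det X)^{\frac{m+1}2-c}}{\pi^{m/2}\,\Gamma(c-\frac m2)}\;\Delta(y)\prod_k\frac{y_k^{\,c-\frac m2-1}}{\sqrt{|\det(y_kI-X)|}} .$$

By Thm. 2.4(1), each function being averaged equals $\det[y_k^{m-j}\phi_j(y_k)]/\Delta(y)$. The factor $\Delta(y)$ cancels. Row $k$ of the determinant depends only on $y_k$, and the domain is a product of intervals. Integrating row by row proves Thm. 3.2.

For Thm. 4.1, use Thm. 2.1 and (4) with $m=r$, $c=N/2$ and $X=F^\top F$. Substitute $y=t^2$ and apply

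$${}_0F_1(\nu+1;t^2)=\nu!\,t^{-\nu}I_\nu(2t).\tag{7}$$

This gives

$$y^{\frac{N+r}2-j-1}\,{}_0F_1(N-j;y)\,dy=2\,(N-j-1)!\;t^{r-j}I_{N-j-1}(2t)\,dt,$$

and the formula follows. ∎

### A.3 Proofs of Theorems 4.2 and 4.3

Both proofs take $m=N$ and $c=\frac N2+\delta$, and let $\delta\downarrow0$ in each Taylor coefficient. Put $n=N-1$. In the limit, $v$ is uniform on the unit sphere. The matrix $Y$ then has the eigenvalue $0$ and $n$ further eigenvalues $y_k\in(x_{k+1},x_k)$. By Thm. 2.3, these have density

$$\frac{\Gamma(\frac N2)}{\pi^{N/2}}\;\Delta(y)\prod_{k=1}^n|\det(y_kI-X)|^{-1/2}.\tag{8}$$

Write $Y'=\operatorname{diag}(y_1,\dots,y_n)$. In this limit, $s_\kappa(Y)=s_\kappa(Y')$ whenever $\kappa_N=0$.

*Proof of Theorem 4.3.* Take $X=A$ and $a=q/2$ in (3). Since $q\le n$, we have $[q]_\kappa=0$ whenever $\kappa_N>0$. For the other partitions, $[2c-1]_\kappa\to[n]_\kappa\ne0$. Thm. 2.1 thus gives

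$$Z_{\mathcal G_q(N)}(A)\,Z_{\mathcal G_{q+1}(N)}(A)=e^{\operatorname{tr}A}\,\mathbb E\big[e^{-\operatorname{tr}Y'}{}_1\tilde F_1(q;n;2Y')\big].$$

Insert Thm. 2.4(2) and (8), and integrate row by row. The result is $D_q(A)$. The second formula follows because $Z_{\mathcal G_0(N)}=1$. ∎

*Proof of Theorem 4.2.* Take $X=F^\top F$ in (4). The left side tends to $Z_{\mathrm O(N)}(F)^2$. On the right, the terms with $\kappa_N=0$ tend to $\mathbb E\,{}_0\tilde F_1(n;Y')$. This equals $D(F)$ by Thm. 2.4(1), (7) and (8).

Every other partition has the form $\kappa=\mu+(1,\dots,1)$. For such $\kappa$,

$$s_\kappa(Y)=(1-|v|^2)\det X\;s_\mu(Y),\qquad [2c-1]_\kappa=2\delta\,(N-1)!\,[N]_\mu\,(1+O(\delta)).$$

The hooks in the first column of $\kappa$ have lengths $\mu_i+N-i+1$, so

$$H_\kappa\,[N]_\mu=N!\,H_\mu\,[N+1]_\mu .$$

Moreover, $\mathbb E_c[(1-|v|^2)f(v)]=\frac\delta c\,\mathbb E_{c+1}f(v)$ for any polynomial $f$. In the limit, these terms therefore contribute

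$$\frac{\det X}{(N!)^2}\;\mathbb E_{N/2+1}\,{}_0\tilde F_1(N+1;Y)=U(F)^2,$$

where the equality is (4) with $c=\frac N2+1$. This proves the first formula.

Next, $Z_{\mathrm{SO}(N)}=Z_{\mathrm O(N)}+K$, where
$$K(F)=\int_{\mathrm O(N)}\det O\;e^{\operatorname{tr}(F^\top O)}\,dO.$$
It remains to show that $K=U$. For orthogonal $O_1,O_2$ we have $K(O_1FO_2)=\det(O_1O_2)K(F)$. On diagonal matrices, $K$ is thus symmetric and odd in each entry. Hence $K(F)=\det F\sum_\kappa h_\kappa C_\kappa(F^\top F)$ for some coefficients $h_\kappa$.

Let $T$ be an $N\times N$ standard Gaussian matrix. Shifting its mean gives

$$\mathbb E\big[\det T\;e^{\operatorname{tr}(F^\top T)}\big]=\det F\;e^{\operatorname{tr}X/2}=\det F\sum_\kappa\frac{C_\kappa(X)}{2^{|\kappa|}|\kappa|!}.$$

Alternatively, write $T=OS^{1/2}$, where $O$ is uniform on $\mathrm O(N)$ and $S$ is an independent Wishart matrix with $N$ degrees of freedom. We have $\mathbb E\det S=N!$, and weighting by $\det S$ raises the degrees of freedom to $N+2$. With $\nu$ degrees of freedom, $\mathbb E\,C_\kappa(SX)=2^{|\kappa|}(\frac\nu2)_\kappa C_\kappa(X)$ [17, §7.2]. Degree by degree, the same expectation therefore equals

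$$\det F\sum_\kappa h_\kappa\,\mathbb E[\det S\;C_\kappa(SX)]=N!\det F\sum_\kappa h_\kappa\,2^{|\kappa|}\big(\tfrac N2+1\big)_\kappa C_\kappa(X).$$

Comparing coefficients gives $K=U$. ∎

### A.4 Proof of Theorem 5.1

Let $L$ be the sum of $N$, $k$ and the bit length of the input. Call a positive number *moderate* if it lies between $2^{-\operatorname{poly}(L)}$ and $2^{\operatorname{poly}(L)}$. Put $h_M(\Theta)=\max_{X\in M}\operatorname{tr}(\Theta^\top X)$.

The manifold $M$ lies in a ball of radius $\sqrt N$ in dimension at most $N^2$. It is therefore covered by at most $(1+2\sqrt N/\delta)^{N^2}$ balls of radius $\delta$ centered on $M$. By homogeneity, all such balls have the same measure. Integrating over the ball around a maximizer gives

$$0\le h_M(\Theta)-\log Z_M(\Theta)\le\delta\|\Theta\|+N^2\log\big(1+2\sqrt N/\delta\big).\tag{9}$$

The choice $\delta=1/(1+\|\Theta\|)$ shows that $e^{-h_M}Z_M$ is moderate.

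*Step 1: separating the spectrum.* On $\mathcal G_r(N)$, replace $\Theta$ by its symmetric part. The constant then depends only on the eigenvalues. In the other cases it depends only on the singular values and, for $\mathrm{SO}(N)$, on the sign of $\det\Theta$. All these data can be computed to polynomially many bits in polynomial time.

The function $\log Z_M$ is $\sqrt N$-Lipschitz. At a cost of $2^{-k-1}$, we may therefore take the eigenvalues or singular values to be distinct rationals of polynomial bit length, with the singular values positive. Their gaps are then moderate.

*Step 2: scaling the rows.* In Thm. 4.1, divide row $i$ by $e^{2s_i}$. Here $h_M=\sum_is_i$, and the prefactor is moderate. By (9), the scaled determinant is moderate.

For $D(F)$, scale the rows in the same way. Let $J=\operatorname{diag}(1,\dots,1,-1)$. Thm. 4.2 gives
$$D(F)=Z_{\mathrm{SO}(N)}(F)\,Z_{\mathrm{SO}(N)}(FJ).$$
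The two maxima are $\sum_{i<N}s_i\pm s_N$, and their sum is $2\sum_{i<N}s_i$. So this scaled determinant is also moderate.

For $D_q(A)$, note that $D_q(A+\lambda I)=e^{(2q+1)\lambda}D_q(A)$ by Thm. 4.3. We may thus assume $a_{q+1}=0$. Divide row $i$ by $\exp\max(|a_i|,|a_{i+1}|)$. Together with $e^{\operatorname{tr}A}$, the factors removed multiply to

$$\exp\Big(\operatorname{tr}A+\sum_i|a_i|\Big)=\exp\Big(2\sum_{i\le q}a_i\Big)=\exp\big(h_{\mathcal G_q(N)}(A)+h_{\mathcal G_{q+1}(N)}(A)\big).$$

By (9) and Thm. 4.3, the scaled determinant is again moderate.

*Step 3: computing the entries.* Each scaled entry has the form $\int_\alpha^\beta f(t)\,dt$. The integrand extends holomorphically to the open disc with diameter $(\alpha,\beta)$. On that disc,

$$|f(t)|\le B\,|(t-\alpha)(\beta-t)|^{-1/2},\qquad B=2^{\operatorname{poly}(L)}.\tag{10}$$

Indeed, the other branch points are at moderate distances from the disc. Also, $|e^{\pm t}|\le e^{|\operatorname{Re}t|}$ and $|I_\nu(2t)|\le e^{2|\operatorname{Re}t|}$ for integer $\nu$, so the row scaling absorbs the exponential growth.

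Fix a precision $p$. Discard a piece of length $4^{-p}(\beta-\alpha)$ at each end of the interval. By (10), the error is $O(B2^{-p})$. Cut the remainder into $O(p)$ intervals, each of length at most $d/4$, where $d$ is its distance to $\{\alpha,\beta\}$.

Within distance $d/2$ of such an interval, $|f|\le2B/d$. By Cauchy's estimate for $f^{(p)}$, interpolation at $p$ equally spaced nodes has error at most $(2B/d)2^{-p}$ on that interval. Integrating the interpolants thus gives the entry with error $O(pB2^{-p})$. The quadrature weights are explicit rationals of size at most $2^{O(p)}(\beta-\alpha)$.

It remains to evaluate $f$ at rational nodes with absolute error $2^{-\operatorname{poly}(L,p)}$. This requires square roots, values $e^{-x}$ with $x\ge0$, and values $e^{-x}I_\nu(x)$ with $x\ge0$ and $\nu\le N$. The first two are standard. For the third, use

$$e^{-x}I_\nu(x)=\frac1\pi\int_{-1}^1\frac{e^{-x(1-y)}\,T_\nu(y)}{\sqrt{1-y^2}}\,dy,$$

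where $T_\nu$ is the Chebyshev polynomial. This integrand is elementary and satisfies (10) with $B=3^\nu$, uniformly in $x$. The same quadrature evaluates it.

*Step 4: assembling the result.* By (10), the scaled entries are at most $\pi B$ in modulus. An error $\varepsilon\le1$ in each entry thus changes a determinant by at most $2^{\operatorname{poly}(L)}\varepsilon$. The determinant of the rational approximations is computed exactly in polynomial time. Since the true scaled determinants are moderate, a polynomial choice of $p$ gives them with relative error at most $2^{-k-5}/N$.

Taking logarithms and restoring the row factors gives $\log Z_M$ through Thms. 4.1–4.3. Sums of positive terms are formed on the logarithmic scale. When $U(F)<0$, we avoid a subtraction by using $Z_{\mathrm{SO}(N)}=D/(Z_{\mathrm O(N)}+|U|)$.

Finally, the mean of $p_\Theta$ is $\nabla\log Z_M(\Theta)$. The Hessian of $\log Z_M$ is a covariance operator of norm at most $N$. Difference quotients with exponentially small steps therefore compute the mean to the required precision. The KL-divergence is

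$$\operatorname{tr}\big((\Theta-\Theta')^\top\nabla\log Z_M(\Theta)\big)-\log Z_M(\Theta)+\log Z_M(\Theta').\qquad∎$$

### A.5 Proof of Theorem 5.2

Following the strategy of [15], we bound a maximizer and then apply the ellipsoid method.

The concave function $\ell$ depends only on the projection of $\Theta$ onto the linear span of $M-\bar X$. For $\Theta$ in this span, the hypothesis gives
$$h_M(\Theta)-\operatorname{tr}(\Theta^\top\bar X)\ge\eta\|\Theta\|.$$
By (9) with $\delta=\eta/2$,

$$\ell(\Theta)\le-\tfrac\eta2\|\Theta\|+N^2\log\big(1+4\sqrt N/\eta\big).$$

Since $\ell(0)=0$, a global maximizer lies in the ball of radius $2N^2\eta^{-1}\log(1+4\sqrt N/\eta)$. The logarithm of this radius is polynomial in the input size.

A convex function that can be evaluated to any prescribed accuracy can be minimized over a ball, with error $\varepsilon$, in oracle time polynomial in the dimension, the logarithm of the radius and $\log(1/\varepsilon)$ [7, Thm. 4.3.13]. Thm. 5.1 supplies the oracle for $-\ell$, which completes the proof. ∎
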